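# Free Material Optimization for Clamped Shells: the Thin Limit under a Concentrated Load

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how stiff the best Naghdi shell of small thickness $t$ is, and where its material goes. The shell is smooth, clamped along its whole boundary, and loaded by a normal force concentrated near an interior point. The total amount of material is limited, but its density is not.

For elliptic shells the optimal compliance is asymptotic to an explicit multiple of $\log^2t$. For hyperbolic shells given in asymptotic coordinates on a convex domain it is asymptotic to a multiple of $t^{-2/3}$, and the material concentrates on the two asymptotic lines through the load. Under an additional geometric condition we compute the constant and show that one third of the material gathers at the load. For developable shells without flat points, parametrized along their generators, the order is $t^{-1}$. For a cylinder with convex parameter domain, loaded at the middle of a generator, we also find the constant and the limiting material distribution. The last two constants come from Landau–Kolmogorov inequalities.

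**Keywords:** Free Material Optimization, Thin Shells, Gaussian Curvature, Korn Inequalities, Landau–Kolmogorov Inequalities.

## 1 Introduction

Thin shells carry distributed loads with very little material, but they respond poorly to concentrated forces. Attachment points are therefore reinforced by patches and ribs. Free Material Optimization (FMO) measures how much such a reinforcement can achieve, because it leaves both the position and the elastic properties of the material open. It was developed for solids in [2] and for Mindlin plates in [1]. Gaile [8] formulated it for Naghdi shells, proved existence of optimal designs and derived an equivalent semidefinite program. Laminated shells are treated in [13]. Without a bound on the density, problems of this type reduce to maximizing the work of the load under a pointwise strain constraint; see [4] for mass optimization, [5] for plates and [3] for FMO.

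For a prescribed material, much is known about the role of curvature. Singular loads generate layers of width $t^{1/2}$, $t^{1/3}$ and $t^{1/4}$ in elliptic, hyperbolic and developable shells [12]. The corresponding Korn constants in $L^2$ have the orders $t$, $t^{4/3}$ and $t^{3/2}$ [9, 10], and shells of mixed type are studied in [6]. These results do not determine the optimal compliance, since an optimal material degenerates and concentrates as $t\to0$. We know of no earlier asymptotics for it on clamped curved shells.

In this article we determine the thin limit of the problem in [8] for wholly clamped shells under a concentrated normal force, with the density bound removed. Under the geometric assumptions of Sections 4 to 6, the optimal compliance has order $\log^2t$, $t^{-2/3}$ and $t^{-1}$ in the three cases. We identify the leading constant in the first two cases and for a cylinder loaded at midspan, and we use it to locate the material of all nearly optimal designs. The layer widths and the leading terms of our layer fields are classical [9, 10, 12]. The new step is to match upper and lower bounds exactly in the maximum norm. Across a layer this leads to Kolmogorov's extremal problem for intermediate derivatives [11].

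**Table of frequently used symbols**

| Symbol | Description | Place of definition |
|---|---|---|
| $h$ | scaled thickness $t/\sqrt{12}$ | Sect. 2 |
| $\gamma,\chi,\zeta$ | membrane, bending and shear strains | (1) |
| $F_t$, $\rho$, $V$ | load, density, amount of material | Sect. 3 |
| $\mathrm{comp}^*(t)$ | optimal compliance | (2) |
| $\lvert z\rvert_t$, $\mathcal K_t$, $Z_t$ | strain norm, its unit ball, maximal work | (3), (4) |
| $p_\alpha,q_\alpha$ | weights on the asymptotic lines | (13) |
| $\Lambda$ | value of the layer problem | (16) |

## 2 The Shell Model

Let $\omega\subset\mathbb R^2$ be a bounded Lipschitz domain containing $0$. The midsurface is given by a $C^\infty$ embedding $\Phi$ of a neighbourhood of $\bar\omega$ into $\mathbb R^3$. We write $a_\alpha$ and $a^\alpha$ for the covariant and contravariant bases, $a_{\alpha\beta}$, $b_{\alpha\beta}$, $c_{\alpha\beta}$ for the fundamental forms, and $\Gamma^\lambda_{\alpha\beta}$ for the Christoffel symbols. Further, $a=\det(a_{\alpha\beta})$, and $K$ is the Gaussian curvature.

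A displacement $z=(u,w,\theta)\in\mathcal U=[H^1_0(\omega)]^5$ consists of a tangential part, a normal part and a rotation. Its strains are

$$
\begin{aligned}
\gamma_{\alpha\beta}&=\tfrac12(u_{\alpha|\beta}+u_{\beta|\alpha})-b_{\alpha\beta}w,\\
\chi_{\alpha\beta}&=\tfrac12(\theta_{\alpha|\beta}+\theta_{\beta|\alpha}-b^\lambda_\beta u_{\lambda|\alpha}-b^\lambda_\alpha u_{\lambda|\beta})+c_{\alpha\beta}w,\\
\zeta_\alpha&=\tfrac12(\theta_\alpha+\partial_\alpha w+b^\lambda_\alpha u_\lambda).
\end{aligned}\tag{1}
$$

Using an orthonormal frame, we identify $\gamma$ and $\chi$ isometrically with vectors in $\mathbb R^3$, and $\zeta$ with a vector in $\mathbb R^2$. A material is a pair $(C,D)$ of bounded measurable fields of symmetric positive semidefinite matrices of orders 3 and 2. With $h=t/\sqrt{12}$, twice the stored energy is

$$
\mathcal E_{C,D}(z)=\int_\omega t\,(\gamma^\top C\gamma+h^2\chi^\top C\chi+\zeta^\top D\zeta)\,dS .
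$$

Reversing the normal does not affect the problem below, so we may choose the sign of $b$.

Displacements are extended by zero to $\mathbb R^2$. The symbols $\nabla$, $\nabla^s$ and $\nabla^2$ denote the gradient, symmetric gradient and Hessian in the coordinates $\xi$, and $\|\cdot\|$ is the supremum norm. Constants in $\lesssim$ and $O(\cdot)$ are independent of $t$. We write $f\sim g$ if $f/g\to1$ as $t\to0$.

## 3 The Concentrated Load Problem

The load is a unit normal force

$$
F_t(z)=\int_\omega\varphi_tw\,dS,\qquad 0\le\varphi_t\in L^2(\omega),\qquad\int_\omega\varphi_t\,dS=1,
$$

where $\varphi_t$ is supported within distance $O(\sqrt t)$ of $0$. The density of a material is $\rho=t(\operatorname{tr}C+\frac12\operatorname{tr}D)$. A *design* is a material with $\int_\omega\rho\,dS\le V$, where $V>0$ is fixed. We put

$$
\mathrm{comp}(C,D)=\sup_{z\in\mathcal U}\Big(F_t(z)-\tfrac12\mathcal E_{C,D}(z)\Big),\qquad
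\mathrm{comp}^*(t)=\inf_{\text{designs}}\mathrm{comp}(C,D).\tag{2}
$$

The problem in [8] has the additional constraint $\rho\le\rho^+$. Its optimal value decreases to $\mathrm{comp}^*(t)$ as $\rho^+\to\infty$. For fixed $\rho^+$, no design can improve on a homogeneous one by more than a factor independent of $t$. This is why we remove the bound.

A family of designs is *nearly optimal* if $\mathrm{comp}(C_t,D_t)\sim\mathrm{comp}^*(t)$. A *limit distribution* is a weak\* limit point on $\bar\omega$, as $t\to0$, of the measures $V^{-1}\rho\,dS$ of such a family.

Define the pointwise strain norm by

$$
|z|_t^2=\max\{\lambda_{\max}(\gamma\gamma^\top+h^2\chi\chi^\top),\ 2|\zeta|^2\},\tag{3}
$$

and let

$$
\mathcal K_t=\{z\in\mathcal U:|z|_t\le1\text{ a.e.}\},\qquad Z_t=\sup_{z\in\mathcal K_t}F_t(z).\tag{4}
$$

Each of $|\gamma|$, $h|\chi|$ and $|\zeta|$ is at most $|z|_t$. If $\zeta=0$ and $\gamma\perp\chi$, then $|z|_t=\max\{|\gamma|,h|\chi|\}$.

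We need three lemmas, which are proved in Appendix A. The first is the shell version of the reduction in [3, 4].

**Lemma 1.** *We have $\mathrm{comp}^*(t)=Z_t^2/(2V)$. Moreover, every design of finite compliance and every $z\in\mathcal U$ satisfy*

$$
F_t(z)^2\le2\,\mathrm{comp}(C,D)\int_\omega|z|_t^2\,\rho\,dS.\tag{5}
$$

**Lemma 2.** *Let $\mathcal N$ be a weak\* compact convex set of probability measures on $\bar\omega$. Suppose that for every smooth $\psi$ and every small $\varepsilon>0$ there are $z_t\in\mathcal U$ with $|z_t|_t\le1+\varepsilon\psi$ and*

$$
\liminf_{t\to0}\frac{F_t(z_t)}{Z_t}\ge1+\varepsilon\min_{\nu'\in\mathcal N}\int\psi\,d\nu'-O(\varepsilon^2).
$$

*Then every limit distribution belongs to $\mathcal N$.*

For the third lemma, put $\vartheta_\alpha=\theta_\alpha-b^\lambda_\alpha u_\lambda$. Then (1) becomes

$$
\gamma=\nabla^su-\Gamma^\lambda u_\lambda-bw,\quad
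\chi=\nabla^s\vartheta+O(|u|+|w|+|\vartheta|),\quad
2\zeta=\nabla w+\vartheta+O(|u|).\tag{6}
$$

Let $\varrho_r$ be a standard radial mollifier of radius $r$.

**Lemma 3.** *Assume that $b$ vanishes nowhere on $\bar\omega$. Every $z\in\mathcal K_t$ is continuous. There is $r_0>0$ such that, with $M=\|u\|+\|w\|$, uniformly for $z\in\mathcal K_t$ and $h\le r\le r_0$,*

$$
\|\vartheta\|+\|\nabla w\|\lesssim\frac Mr+\frac rh,\qquad\|w-\varrho_r*w\|\lesssim\frac{r^2}h+rM,\tag{7}
$$

$$
M\lesssim1+\frac{\|u\|}r+\frac{r^2}h.\tag{8}
$$

*In the sense of distributions,*

$$
\chi+\nabla^2w=\nabla^sX+Y,\qquad\|X\|\lesssim1+\|u\|,\quad\|Y\|\lesssim M+\|\vartheta\|.\tag{9}
$$

In all test fields below, $\theta$ is determined by $\zeta=0$. For such fields

$$
\chi=-\nabla^2w+O(|u|+|\nabla u|+|w|+|\nabla w|).\tag{10}
$$

## 4 The Elliptic Case

On a dome the leading term depends only on the curvatures at the load.

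**Theorem 1.** *Let $K>0$ on $\bar\omega$. Let $R_1,R_2$ be the principal radii of curvature at $0$, and put*

$$
A=\frac1{2\pi}\int_0^{2\pi}\sqrt{(R_1^2+R_2^2)\cos^2\phi+2R_1R_2\sin^2\phi}\;d\phi .
$$

*Then*

$$
\mathrm{comp}^*(t)\sim\frac{A^2}{8V}\log^2t .
$$

*For every nearly optimal family and $0\le\alpha<\beta\le\frac12$, the fraction of the material lying in $t^\beta<|\xi|<t^\alpha$ tends to $2(\beta-\alpha)$.*

*Proof.* After a linear change of coordinates, $(b_{\alpha\beta}(0))$ is the unit matrix $E_2$ and $(a_{\alpha\beta}(0))=\operatorname{diag}(R_1,R_2)$. Put $\delta=\sqrt t$, $T=\log(1/\delta)$ and

$$
N_0(\phi)=\frac1{2\pi}\begin{pmatrix}\cos2\phi&\sin2\phi\\ \sin2\phi&-\cos2\phi\end{pmatrix}.
$$

We regard $N_0$ as a contravariant tensor and measure it in the metric at $0$. Then $\int_0^{2\pi}|N_0|\,d\phi=A$.

*Upper bound for $Z_t$.* On an elliptic surface,

$$
\|u\|_{H^1}+\|w\|_{L^2}\lesssim\|\gamma\|_{L^2}\qquad\text{for }u\in[H_0^1(\omega)]^2,\ w\in L^2(\omega);
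$$

see [7, Theorem 2.7-3]. Let $z\in\mathcal K_t$. Then $\nabla^su$ is $O(1)$ in $L^2$ and $O(1+M)$ in $L^\infty$. The Sobolev and Korn inequalities give

$$
\|u\|\lesssim\|\nabla^su\|_{L^4}\lesssim(1+M)^{1/2}.
$$

Now (8) with $r=h^{1/4}$ yields $M\lesssim h^{-1/2}$. By (7), $\|w-\varrho_\delta*w\|\lesssim1$.

Fix $\xi_*$ in the support of the load. Let $G=\varrho_\delta*\frac1{2\pi}\log|\cdot-\xi_*|$, and let $N$ be the cofactor matrix of $\nabla^2G$. Then $\operatorname{div}N=0$ and $N:E_2=\varrho_\delta(\cdot-\xi_*)$. Moreover, $N(\xi_*+re^{i\phi})=r^{-2}N_0(\phi)$ for $r>\delta$, and

$$
|\nabla G|\lesssim(\delta+|\xi|)^{-1},\qquad|N|\lesssim(\delta+|\xi|)^{-2}.
$$

Testing the first identity in (6) with $N$ gives

$$
(\varrho_\delta*w)(\xi_*)=-\int_\omega N:\gamma\,d\xi-\int_\omega N:\Gamma^\lambda u_\lambda\,d\xi-\int_\omega N:(b-E_2)\,w\,d\xi .
$$

The first term is at most $AT+O(1)$. After one integration by parts, the second is $O(\|\nabla G\|_{L^2(\omega)}\|u\|_{H^1})=O(\sqrt T)$. The third is $O(\sqrt T)$ by the Cauchy–Schwarz inequality, since $b-E_2=O(|\xi|)$. Hence

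$$
Z_t\le AT+O(\sqrt T).\tag{11}
$$

*Lower bound for $Z_t$.* We adapt the field $\xi\log|\xi|$, familiar from counterexamples to elliptic estimates in $L^\infty$. Let $g(\phi)$ be the smooth symmetric covariant tensor of unit norm with $N_0:g=-|N_0|$. Expand

$$
\hat g:=\tfrac12(g_{11}-g_{22})+ig_{12}=\sum_j\hat g_je^{ij\phi}.
$$

Then $\operatorname{Re}\hat g_2=\frac12\int_0^{2\pi}N_0:g\,d\phi=-A/2$.

Take a smooth function $\eta$ supported in $[c,1-c]$, where $c>0$, and put $H(\tau)=\int_0^\tau\eta$. With $\xi=re^{i\phi}$ and $\tau=T^{-1}\log(1/r)$, define

$$
\begin{aligned}
u_1+iu_2&=-2\hat g_2\,TH(\tau)\,\xi+\eta(\tau)\,r\sum_{j\ne2}\frac{2\hat g_j}{2-j}e^{i(j-1)\phi},\\
w&=\tfrac12(\partial_1u_1+\partial_2u_2)-\tfrac12\eta(\tau)(g_{11}+g_{22}).
\end{aligned}
$$

For $\bar\partial=\frac12(\partial_1+i\partial_2)$ we have $\bar\partial\tau=-1/(2T\bar\xi)$ and $\bar\partial(re^{i(j-1)\phi})=\frac{2-j}2e^{ij\phi}$. Thus $\bar\partial(u_1+iu_2)=\eta\hat g+O(1/T)$. By the choice of $w$, this means

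$$
\nabla^su-wE_2=\eta g+O(1/T).
$$

The field is smooth and supported in $r\le\delta^c$, with $|u|\lesssim Tr$ and $|\nabla u|+|w|\lesssim T$. Hence $\gamma=\eta g+o(1)$ uniformly. On the disc $r\le\delta^{1-c}$, which contains the load, $w$ equals the constant $AT\int\eta$. Outside this disc, $|\nabla^jw|\lesssim r^{-j}$ for $j=1,2$. So $h\chi=o(1)$ by (10), and

$$
|z|_t=|\eta(\tau)|+o(1),\qquad F_t(z)=AT\int_0^1\eta .\tag{12}
$$

Choosing $0\le\eta\le1$ with integral close to 1 and using (11), we obtain $Z_t\sim AT$. Lemma 1 gives the compliance.

*Distribution of the material.* For a nearly optimal family, let $\nu$ be a limit point on $[-\infty,\infty]$ of the images of $V^{-1}\rho\,dS$ under $\tau$. By (5) and (12),

$$
\int\eta^2\,d\nu\ge\Big(\int_0^1\eta\Big)^2.
$$

By bounded convergence this extends to $\eta=(1+\varepsilon\psi)\mathbf 1_{(0,1)}$ with $\psi$ smooth. The case $\varepsilon=0$ shows that $\nu$ is a probability measure on $(0,1)$. The terms of first order in $\varepsilon$ give $\int\psi\,d\nu=\int_0^1\psi$. Thus $\nu$ is uniform on $(0,1)$, which is the last assertion. $\square$

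## 5 The Hyperbolic Case

### 5.1 The Layer Problem

In this section we make two assumptions.

- **(H1)** The coordinates are asymptotic: $b_{11}=b_{22}=0$ and $b_{12}>0$ near $\bar\omega$.
- **(H2)** For $\alpha=1,2$, the $\xi^\alpha$-axis meets $\omega$ in an interval $I_\alpha$ and meets $\bar\omega$ in $\bar I_\alpha$.

Coordinates as in (H1) exist locally on every surface with $K<0$. Condition (H2) holds if $\omega$ is convex.

Scale the coordinates so that $|a^1|=|a^2|=1$ at $0$, and let $\sigma$ be the angle between the asymptotic lines there. Put

$$
k=|K(0)|^{1/2},\qquad\kappa=(K/K(0))^{1/4},\qquad Q(m_1,m_2)=m_1^2+m_2^2+2m_1m_2\cos^2\sigma .
$$

On the $\xi^\alpha$-axis, with $s=\xi^\alpha$ and no summation, define

$$
p_\alpha(s)=\frac{a_{\alpha\alpha}}{\kappa\sqrt a},\qquad q_\alpha(s)=\frac{\kappa a}{a_{\alpha\alpha}}.\tag{13}
$$

Note that $q_\alpha(0)=1$.

Consider functions $P_\alpha(s,y)$ on $\bar I_\alpha\times\mathbb R$ which are odd in $y$ and vanish at both ends of $I_\alpha$. We call the pair $(P_1,P_2)$ *admissible* if

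$$
\|P_\alpha(s,\cdot)-P_\alpha(s',\cdot)\|\le\Big|\int_{s'}^sp_\alpha\Big|,\qquad\|\partial_y^3P_\alpha(s,\cdot)\|\le q_\alpha(s)\tag{14}
$$

for all $s,s'\in\bar I_\alpha$, and

$$
Q\big(\partial_y^3P_1(0,y),\partial_y^3P_2(0,y')\big)\le1\qquad\text{for a.e. }(y,y').\tag{15}
$$

The value of the layer problem is

$$
\Lambda=\sup\{\partial_yP_1(0,0)+\partial_yP_2(0,0):(P_1,P_2)\text{ admissible}\}.\tag{16}
$$

It is finite by interpolation. It is positive because small multiples of smooth, compactly supported functions that are odd in $y$ are admissible.

**Theorem 2.** *Under (H1) and (H2),*

$$
\mathrm{comp}^*(t)\sim\frac{\Lambda^2}{2V}\,\big(4|K(0)|\,h\big)^{-2/3}.
$$

*Every limit distribution is a probability measure on the two asymptotic lines through the load.*

*Proof.* Put $\delta=(h/(2k))^{1/3}$. By Lemma 1, the first assertion says that $2k\delta Z_t\to\Lambda$.

Let $\mu=\kappa\sqrt a$, so that $b_{12}=k\kappa\mu$. The Codazzi equations give $\partial_1\log b_{12}=\Gamma^1_{11}-\Gamma^2_{12}$, while $\partial_1\log\sqrt a=\Gamma^1_{11}+\Gamma^2_{12}$. Hence $\Gamma^1_{11}=\partial_1\log\mu$, and likewise $\Gamma^2_{22}=\partial_2\log\mu$. Writing $u_\alpha=\mu v_\alpha$, we get

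$$
\gamma_{11}=\mu(\partial_1v_1-\Gamma^2_{11}v_2),\qquad\gamma_{22}=\mu(\partial_2v_2-\Gamma^1_{22}v_1).\tag{17}
$$

*Uniform bounds.* Let $z\in\mathcal K_t$. Integrate (17) along the coordinate lines, starting outside $\omega$. The number $m=\sup e^{-\lambda(\xi^1+\xi^2)}|v|$ then satisfies $m\le c_\lambda+c\,m/\lambda$, with $c$ independent of $\lambda>0$. A large $\lambda$ gives $\|v\|\lesssim1$. By (17) and Lemma 3 with $r=\delta$,

$$
\|v\|+\|\partial_1v_1\|+\|\partial_2v_2\|\lesssim1,\qquad\|w\|\lesssim\delta^{-1},\qquad\|\vartheta\|+\|\nabla w\|\lesssim\delta^{-2}.\tag{18}
$$

Put $\hat w=2k\delta w$. The formula for $\gamma_{12}$ gives

$$
\hat w=\kappa^{-1}\delta\,(\partial_2v_1+\partial_1v_2)+O(\delta).\tag{19}
$$

Now take any sequence $t\to0$ and fields $z_t\in\mathcal K_t$. We pass to subsequences without comment. Since $\sqrt t=o(\delta)$, (18) shows that $2k\delta F_t(z_t)=\hat w(0)+o(1)$. By (9) and (18),

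$$
h\chi+\delta^2\nabla^2\hat w\to0\tag{20}
$$

as distributions in the new variables, after either substitution $\xi=(s,\delta y)$ or $\xi=\delta x$.

*The limit along an axis.* Substitute $\xi=(s,\delta y)$. The functions $v_1(s,\delta y)$ are uniformly bounded and uniformly Lipschitz in $s$. By the Arzelà–Ascoli theorem they converge, for every $s$, weakly\* in $L^\infty(\mathbb R)$ to a function $\tilde P_1(s,\cdot)$. Let $P_1$ be its odd part in $y$.

Since $\partial_2v_2$ is bounded, the odd part of $\Gamma^2_{11}v_2$ is $O(\delta|y|)$. Also $|\gamma_{11}|\le a_{11}$. Therefore (17) gives the first bound in (14) on a neighbourhood of $\bar I_1$. By (H2), $P_1(s,\cdot)=0$ for $s\notin\bar I_1$. By continuity, $P_1$ also vanishes at the ends of $I_1$.

By (19), $\hat w\to\kappa^{-1}\partial_y\tilde P_1$ in distributions on $I_1\times\mathbb R$. By (20),

$$
h\chi\rightharpoonup-\kappa^{-1}\partial_y^3\tilde P_1\;a^2\otimes a^2 .
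$$

The bound $h|\chi|\le1$ passes to the limit, and $|a^2\otimes a^2|=a_{11}/a$. This gives the second bound in (14) for almost every $s$, and by continuity for every $s$. The other axis yields $P_2$ in the same way.

*The limit at the crossing.* Substitute $\xi=\delta x$. By (18), the functions $\hat w(\delta x)$ converge locally uniformly. We have $v_1(\delta x)=v_1(0,\delta x_2)+O(\delta|x|)$, and similarly for $v_2$. By (19), the even part of the limit of $\hat w(\delta x)$ is therefore

$$
\partial_yP_1(0,x_2)+\partial_yP_2(0,x_1).
$$

By (20), the even part of $h\chi$ converges weakly to

$$
-\partial_y^3P_1(0,x_2)\,a^2\otimes a^2-\partial_y^3P_2(0,x_1)\,a^1\otimes a^1 .
$$

This tensor has norm at most 1, which is (15). So the pair is admissible, and

$$
\hat w(0)\to\partial_yP_1(0,0)+\partial_yP_2(0,0)\le\Lambda .
$$

We have proved $\limsup2k\delta Z_t\le\Lambda$.

The converse inequality is the case $W=1$ of the next lemma, which is proved in Appendix A.

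**Lemma 4.** *Let $W$ be smooth and positive on $\bar\omega$. Suppose that $(P_1,P_2)$ is admissible when $p_\alpha$, $q_\alpha$ and the right side of (15) are replaced by $Wp_\alpha$, $Wq_\alpha$ and $W(0)^2$. Then there are $z_t\in\mathcal U$ with $|z_t|_t\le W$ and*

$$
2k\delta F_t(z_t)\to\partial_yP_1(0,0)+\partial_yP_2(0,0).
$$

Finally take $W=(1+(\xi^1\xi^2)^2)^{-1}$, which equals 1 on the axes and is smaller elsewhere. By Lemma 4 and (5), every limit distribution $\nu$ satisfies $\int W^2d\nu\ge1$. Since $\nu(\bar\omega)\le1$, the second assertion follows. $\square$

### 5.2 Explicit Solution

The load divides $I_\alpha$ into two parts. Let $\ell_\alpha$ be the smaller of the integrals of $p_\alpha$ over these parts. Let $(m_1,m_2)$ maximize

$$
\ell_1^{2/3}m_1^{1/3}+\ell_2^{2/3}m_2^{1/3}\qquad\text{subject to}\quad m_1,m_2\ge0,\quad Q(m_1,m_2)\le1.
$$

The maximizer is unique by strict concavity. Both entries are positive, because the cube root has infinite slope at zero. Hence both are less than 1. Put

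$$
\Lambda_\alpha=(9/8)^{1/3}\,\ell_\alpha^{2/3}m_\alpha^{1/3}.
$$

The factor $(9/8)^{1/3}$ is the best constant in $\|f'\|\le c\,\|f\|^{2/3}\|f'''\|^{1/3}$ on $\mathbb R$ [11]. We write $\nu_0$ for the unit point mass at the load.

**Theorem 3.** *Under (H1) and (H2), $\Lambda\le\Lambda_1+\Lambda_2$. Suppose in addition that*

$$
q_\alpha(s)\ge1-\frac1{\ell_\alpha}\Big|\int_0^sp_\alpha\Big|\qquad(s\in I_\alpha,\ \alpha=1,2).\tag{21}
$$

*Then $\Lambda=\Lambda_1+\Lambda_2$, and every limit distribution has the form*

$$
\frac13\nu_0+\frac23\Big(\frac{\Lambda_1}\Lambda\nu_1+\frac{\Lambda_2}\Lambda\nu_2\Big).\tag{22}
$$

*Here $\nu_\alpha$ is the measure $\ell_\alpha^{-1}p_\alpha\,ds$ on the part of $I_\alpha$ that attains $\ell_\alpha$. If both parts attain it, $\nu_\alpha$ is a convex combination of the two corresponding measures.*

Since $q_\alpha(0)=1$, condition (21) holds on every sufficiently small piece of a given surface.

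*Proof.* For an admissible pair, put $m'_\alpha=\operatorname{ess\,sup}(-\partial_y^3P_\alpha(0,\cdot))$. These numbers are nonnegative because $P_\alpha$ is bounded, and $Q(m_1',m_2')\le1$ by (15). As $P_\alpha$ is odd in $y$, Taylor's formula gives

$$
\ell_\alpha\ge P_\alpha(0,y)\ge y\,\partial_yP_\alpha(0,0)-\tfrac16m'_\alpha y^3\qquad(y>0).
$$

Optimizing in $y$ yields $\partial_yP_\alpha(0,0)\le(9/8)^{1/3}\ell_\alpha^{2/3}(m'_\alpha)^{1/3}$. Thus $\Lambda\le\Lambda_1+\Lambda_2$.

Let $S_3$ be the cubic Euler spline, defined by $S_3(y)=\frac12(3y-y^3)$ on $[-1,1]$ and $S_3(y+2)=-S_3(y)$. It is odd and of class $C^2$, with $\|S_3\|=1$ and $\|S_3'''\|=3$. Put

$$
P_\alpha(s,y)=\Big(\ell_\alpha-\Big|\int_0^sp_\alpha\Big|\Big)_+\,S_3\Big(\Big(\frac{m_\alpha}{3\ell_\alpha}\Big)^{1/3}y\Big).\tag{23}
$$

By (21), $|\partial_y^3P_\alpha|\le m_\alpha q_\alpha$. So the pair is admissible, and $\partial_yP_\alpha(0,0)=\Lambda_\alpha$. This proves equality.

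Now let $W=1+\varepsilon\psi$. In (23), replace $p_\alpha$ by $Wp_\alpha$ and $m_\alpha$ by $W(0)m_\alpha$, and replace $\ell_\alpha$ by the smaller of the two integrals of $Wp_\alpha$. For small $\varepsilon>0$ that integral equals

$$
\ell_\alpha\Big(1+\varepsilon\min_{\nu_\alpha}\int\psi\,d\nu_\alpha\Big).
$$

Because $m_\alpha<1$, the new pair satisfies the hypotheses of Lemma 4 for small $\varepsilon$. Its value is

$$
\sum_\alpha\Lambda_\alpha\Big(1+\frac\varepsilon3\psi(0)+\frac{2\varepsilon}3\min_{\nu_\alpha}\int\psi\,d\nu_\alpha\Big)+O(\varepsilon^2).
$$

Lemma 2, applied to the set of measures (22), completes the proof. $\square$

## 6 The Developable Case

We now use coordinates along and across the generators of a developable surface without flat points. Thus we assume that, near $\bar\omega$,

$$
a_{11}=1,\quad a_{12}=0,\quad a_{22}=J^2,\quad b_{11}=b_{12}=0,\quad b_{22}>0.\tag{24}
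$$

Cylinders correspond to $J=1$. For them $b_{22}$ is constant along each generator.

**Theorem 4.** *Under (24), $t^{-1}\lesssim\mathrm{comp}^*(t)\lesssim t^{-1}$ for small $t$. Suppose in addition that $J=1$, and that the $\xi^1$-axis meets $\omega$ in $I=(-L/2,L/2)$ and $\bar\omega$ in $\bar I$. Then, with $R=1/b_{22}(0)$,*

$$
\mathrm{comp}^*(t)\sim\frac{3RL^2}{80\,Vh},
$$

*and the only limit distribution is the following measure on the loaded generator:*

$$
\frac12\nu_0+\frac{\big|L-4|s|\big|}{L^2}\,ds,\qquad s\in I.\tag{25}
$$

*Proof.* In both parts put $R=1/b_{22}(0)$ and $\delta=(hR)^{1/4}$. From (24),

$$
\gamma_{11}=\partial_1u_1,\qquad2\gamma_{12}=\partial_2u_1+J^2\partial_1(J^{-2}u_2).\tag{26}
$$

*The order.* Let $z\in\mathcal K_t$. Integrating (26) in $\xi^1$ gives $\|u_1\|\lesssim1$ and

$$
J^{-2}u_2=-\partial_2\int_{-\infty}^{\xi^1}J^{-2}u_1\,ds+O(1).
$$

The bound on $\gamma_{22}$ gives $\|\partial_2(J^{-2}u_2)\|\lesssim1+M$. Averaging over $\xi^2$-intervals of length $r\le1$, we obtain $\|u\|\lesssim r^{-1}+rM$. On the other hand, (8) gives $M\lesssim\delta^{-2}+\|u\|/\delta$. Choose $r$ to be a sufficiently small fixed multiple of $\delta$. With (7) it follows that

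$$
\|u\|\lesssim\delta^{-1},\qquad\|w\|\lesssim\delta^{-2},\qquad\|\vartheta\|+\|\nabla w\|\lesssim\delta^{-3}.\tag{27}
$$

Hence $Z_t\lesssim\delta^{-2}$.

Conversely, let $I\ni0$ be an open interval of the axis contained in $\omega$, and let $P\in C_c^\infty(I\times\mathbb R)$. With $\xi=(s,\delta y)$, put

$$
u_1=-J^2\partial_sP,\qquad u_2=\delta^{-1}J^2\partial_yP,\tag{28}
$$

and determine $w$ by $\gamma_{22}=0$. Then $\delta^2w=J^2b_{22}^{-1}\partial_y^2P+O(\delta)$ in $C^2$ with respect to $(s,y)$. By (26) and (10), $|z|_t\lesssim1$. Choosing $\partial_y^2P(0,0)>0$ gives $Z_t\gtrsim\delta^{-2}$. Lemma 1 now gives the order $t^{-1}$.

*Upper bound for the cylinder.* Let $G(s)=|s|/2-L/8$, so that $\int_I|G|=L^2/16$. For a sequence $z_t\in\mathcal K_t$, put

$$
\Psi(\xi)=\int G(s-\xi^1)\,\gamma_{11}(s,\xi^2)\,ds=-\frac12\int\operatorname{sgn}(s-\xi^1)\,u_1(s,\xi^2)\,ds .
$$

By (26), $\partial_1\Psi=u_1$ and $\partial_2\Psi=-u_2+O(1)$. In view of (27), a subsequence of $\Psi(\delta x)$ converges locally uniformly to a function $f(x_2)$. The assumption on the axis gives $\|f\|\le L^2/16$.

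Since $b_{22}w=\partial_2u_2+O(1)$, we have $\delta^2w(\delta x)\to-Rf''(x_2)$. By (27) this convergence is locally uniform. By (9) and (27), $h\chi_{22}(\delta x)\to f^{(4)}(x_2)$ in distributions, so $\|f^{(4)}\|\le1$.

Kolmogorov's inequality [11] states that $\|f''\|^2\le\frac65\|f\|\,\|f^{(4)}\|$ for bounded functions on $\mathbb R$ with bounded fourth derivative. As $\sqrt t=o(\delta)$, we conclude that

$$
\limsup_{t\to0}\sqrt{h/R}\;Z_t\le\sqrt{\frac65}\,\frac L4.\tag{29}
$$

*Lower bound and distribution.* For $J=1$, the fields (28) satisfy

$$
\gamma=-\partial_s^2P\;a^1\otimes a^1,\qquad h\chi=-\partial_y^4P\;a^2\otimes a^2+O(\delta),\qquad\sqrt{h/R}\;F_t(z)\to\partial_y^2P(0,0).
$$

The two leading strains are orthogonal. So $|z|_t\le W+o(1)$ whenever $W$ is smooth and positive and

$$
|\partial_s^2P|\le W(s,0),\qquad|\partial_y^4P|\le W(s,0).\tag{30}
$$

Let $W=1+\varepsilon\psi$, which we restrict to the axis. We choose $B\in C^1(\mathbb R)$, supported in $\bar I$, with $B''=-W$ on an interval $(s_-,s_+)$ and $B''=W$ on the rest of $I$. This requires $\int B''=\int sB''=0$. At $\varepsilon=0$ these equations hold for $s_\pm=\pm L/4$, and their Jacobian with respect to $(s_-,s_+)$ has modulus $2L$. They therefore have a solution $s_\pm=\pm L/4+O(\varepsilon)$. Since $G$ changes sign at $\pm L/4$,

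$$
B(0)=\int_IGB''=\int_IW|G|+O(\varepsilon^2).
$$

At $\varepsilon=0$, the function $B$ is nonnegative and has a unique, nondegenerate maximum at $0$. The quotient $B/W$ differs from this function by $O(\varepsilon)$ in $C^1$. Hence

$$
\beta:=\max|B|/W=B(0)/W(0)+O(\varepsilon^2).
$$

Let $S_4$ be the quartic Euler spline, defined by $S_4(y)=1-\frac65y^2+\frac15y^4$ on $[-1,1]$ and $S_4(y+2)=-S_4(y)$. It is of class $C^3$, with $\|S_4\|=1$ and $\|S_4^{(4)}\|=24/5$. The function

$$
P(s,y)=-B(s)\,S_4\Big(\Big(\frac5{24\beta}\Big)^{1/4}y\Big)
$$

satisfies (30). If $\nu$ denotes the measure (25), then

$$
\partial_y^2P(0,0)=\sqrt{\frac65}\,\frac{B(0)}{\sqrt\beta}=\sqrt{\frac65}\,\frac L4\Big(1+\varepsilon\int\psi\,d\nu\Big)+O(\varepsilon^2).
$$

Contract $P$ slightly in $s$, cut it off slowly in $y$, and mollify. This produces functions in $C_c^\infty(I\times\mathbb R)$ with arbitrarily small losses in (30) and in the value. A diagonal choice and a normalization give fields with $|z_t|_t\le W$ that attain this value in the limit.

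The case $\varepsilon=0$ shows that $\sqrt{h/R}\,Z_t$ converges to the right side of (29). Lemmas 1 and 2 finish the proof. $\square$

For other developable shells and other positions of the load, we have determined only the order.

## 7 Examples

**Example 1.** For a spherical cap of radius $R$ we have $A=\sqrt2R$, so

$$
\mathrm{comp}^*(t)\sim\frac{R^2}{4V}\log^2t .
$$

The leading term depends neither on the size of the cap nor on the position of the load. In the limit, half of the material lies within distance $t^{1/4}$ of the load.

**Example 2.** Consider the saddle $\Phi(\xi)=(\xi^1,\xi^2,\xi^1\xi^2/R)$ over a convex domain, loaded at its vertex. Here $a=1+|\xi|^2/R^2$, $K=-(Ra)^{-2}$ and $\sigma=\pi/2$. Thus $p_\alpha=1$ and $q_\alpha=\sqrt a\ge1$, so (21) holds. The number $\ell_\alpha$ is the distance from the load to the nearer edge along the $\xi^\alpha$-axis. Hölder's inequality gives $m_\alpha^2=\ell_\alpha^{4/5}/(\ell_1^{4/5}+\ell_2^{4/5})$ and

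$$
\mathrm{comp}^*(t)\sim\frac1{2V}\Big(\frac{9R^2}{32\,h}\Big)^{2/3}\big(\ell_1^{4/5}+\ell_2^{4/5}\big)^{5/3}.
$$

Suppose that the nearer edge is unique on each axis. Then one third of the material gathers at the vertex. The rest forms two straight ribs of constant line density, which run to the nearer edges and have masses in the ratio $\ell_1^{4/5}:\ell_2^{4/5}$.

**Example 3.** For comparison, keep a fixed bound $\rho\le\rho^+$, as a homogeneous design does. Take $u=0$ and $w=\psi(\xi/\sqrt t)$, where $\psi$ is smooth and compactly supported and $w=1$ under the load. This field has $|z|_t\lesssim1$ and a support of area $O(t)$. By (5), the compliance is at least of order $t^{-1}$ on every shell. Under (24), the fields (28) improve this bound to $t^{-5/4}$. In all three cases studied here, concentrating the material therefore gains an unbounded factor as $t\to0$.

## A Proof of Lemmas 1 to 4

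*Proof of Lemma 1.* Positive semidefiniteness gives $\mathcal E_{C,D}(z)\le\int|z|_t^2\rho\,dS$. Testing (2) with multiples of $z$ proves (5). Hence $\mathrm{comp}^*(t)\ge Z_t^2/(2V)$.

For the converse we use two facts from [8, Theorem 1 and its proof]. Under the additional constraint $\rho\le j$, the functional $F_t-\frac12\mathcal E$ has a saddle point. Also, the energy of a homogeneous isotropic material is coercive on $\mathcal U$.

The displacement $z_j$ of such a saddle point satisfies

$$
F_t(z_j)-\tfrac12\mathcal E_{C,D}(z_j)\ge\mathrm{comp}^*(t)
$$

for all designs with $\rho\le j$. Inserting one fixed homogeneous isotropic design shows that $(z_j)$ is bounded in $\mathcal U$. By weak lower semicontinuity of the energy, a weak limit point $z$ satisfies the same inequality for every design.

Now place all the material on a set where $|z|_t$ is close to its essential supremum $m$, or arbitrarily large if $m=\infty$. At each point of this set use a rank-one $C$ or $D$ that attains the maximum in (3). This shows that $m<\infty$ and

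$$
\mathrm{comp}^*(t)\le F_t(z)-\tfrac12Vm^2\le Z_tm-\tfrac12Vm^2\le\frac{Z_t^2}{2V}.\qquad\square
$$

*Proof of Lemma 2.* Let $\nu$ be a limit distribution. By Lemma 1,

$$
\int(1+\varepsilon\psi)^2d\nu\ge1+2\varepsilon\min_{\nu'\in\mathcal N}\int\psi\,d\nu'-O(\varepsilon^2).
$$

Since $\nu(\bar\omega)\le1$, letting $\varepsilon\downarrow0$ gives $\int\psi\,d\nu\ge\min_{\nu'\in\mathcal N}\int\psi\,d\nu'$. By density this holds for all continuous $\psi$. The Hahn–Banach theorem gives $\nu\in\mathcal N$. $\square$

*Proof of Lemma 3.* By (6), the embedding $H^1\subset L^4$ and Korn's inequality in $L^4(\mathbb R^2)$, the fields $u$, $w$ and $\vartheta$ belong to $W^{1,4}(\mathbb R^2)$. They are therefore continuous and bounded. In particular, almost everywhere bounds on their directional derivatives may be integrated along every line.

For a point $\xi$ and a unit vector $e$, put $f(s)=e\cdot\vartheta(\xi+se)$. By (6),

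$$
|f'|\lesssim h^{-1}+M+\|\vartheta\|,\qquad\frac d{ds}w(\xi+se)=-f(s)+O(1+M).\tag{31}
$$

Averaging over $0<s<r$, where $h\le r\le1$, gives $|f(0)|\lesssim M/r+r/h+r\|\vartheta\|$. Take the supremum over $\xi$ and $e$, and absorb the last term for $r\le r_0$. Together with (6), this proves the first estimate in (7).

Using that estimate with $r=r_0$ in (31) gives $|f'|\lesssim h^{-1}+M$. Consequently

$$
|w(\xi+se)+w(\xi-se)-2w(\xi)|\lesssim r^2/h+rM\qquad(0\le s\le r).
$$

As $\varrho_r$ is even, the second estimate in (7) follows.

Since $b\ne0$, the first identity in (6) expresses $w$ linearly in $\gamma$, $u$ and $\nabla u$, with smooth coefficients. Integration by parts gives $\|\varrho_r*w\|\lesssim1+\|u\|/r$. Combined with (7), this proves (8) after a decrease of $r_0$. Finally, (9) follows from (6) with $X=\vartheta+\nabla w$. $\square$

*Proof of Lemma 4.* We first regularize the profiles. Extend $P_\alpha$ by zero in $s$, and replace $s$ by $(1+\sqrt\varepsilon)\operatorname{sgn}(s)(|s|-\varepsilon)_+$. Multiply by $\psi(\varepsilon y)$, where $0\le\psi\le1$ is an even cut-off equal to 1 near zero. Then mollify with a radial kernel of much smaller radius than $\varepsilon$. The result lies in $C_c^\infty(I_\alpha\times\mathbb R)$, is odd in $y$, and is independent of $s$ near $s=0$.

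As $\varepsilon\to0$, the slope at the origin converges, and the constraints hold up to a factor $1+o(1)$. Indeed, the weights are continuous and positive. The derivatives $\partial_yP_\alpha$ and $\partial_y^2P_\alpha$ are bounded by interpolation, so terms containing derivatives of the cut-off are $O(\varepsilon)$. Finally, the set $\{Q\le W(0)^2\}$ is convex and contains the origin. With each pair $(m,m')$ occurring in (15) it also contains $(m,0)$ and $(0,m')$, because $q_\alpha(0)=1$.

By a diagonal argument and a normalization, it thus suffices to treat such smooth profiles and to obtain $|z_t|_t\le W+o(1)$.

For the first axis write $\xi=(s,\delta y)$ and $P=P_1$. Put

$$
v_1=P(s,y),\qquad v_2=\delta\int_{-\infty}^y\Big(\Gamma^1_{22}P+\frac{a_{12}^2}{a_{11}^2}\,\partial_sP\Big)dy',
$$

with the coefficients evaluated at $(s,0)$. The integrand is odd in $y'$, so $v_2$ has compact support. Let $u=\mu v$, and determine $w$ by $\gamma_{12}=(a_{12}/a_{11})\gamma_{11}$. For small $t$ this field belongs to $\mathcal U$. By (17),

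$$
(\gamma_{11},\gamma_{12},\gamma_{22})=\frac{\partial_sP}{p_1}\Big(a_{11},\,a_{12},\,\frac{a_{12}^2}{a_{11}}\Big)+O(\delta).
$$

Moreover, $2k\delta w=\kappa^{-1}\partial_yP+O(\delta)$ in $C^2$ with respect to $(s,y)$. Introduce the orthonormal vectors $e_\parallel=a_1/|a_1|$ and $e_\perp=a^2/|a^2|$. Using (10), we obtain

$$
\gamma=\frac{\partial_sP}{p_1}\,e_\parallel\otimes e_\parallel+O(\delta),\qquad
h\chi=-\frac{\partial_y^3P}{q_1}\,e_\perp\otimes e_\perp+O(\delta).
$$

The leading terms are orthogonal. Hence $|z|_t\le W+O(\delta)$ by the weighted form of (14).

Construct the field for the second axis in the same way, and add the two. Their supports overlap only where $|\xi|\lesssim\delta$. There $\partial_sP_\alpha=0$, so $\gamma=O(\delta)$, and

$$
h^2|\chi|^2=Q\big(\partial_y^3P_1(0,\xi^2/\delta),\,\partial_y^3P_2(0,\xi^1/\delta)\big)+O(\delta)\le W(0)^2+O(\delta).
$$

Thus the sum satisfies $|z|_t\le W+O(\delta)$ everywhere. Since $\sqrt t=o(\delta)$, we have $2k\delta w=\partial_yP_1(0,0)+\partial_yP_2(0,0)+o(1)$ on the support of the load. $\square$

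## References

[1] M. P. Bendsøe and A. R. Díaz. Optimization of material properties for Mindlin plate design. *Structural Optimization*, 6:268–270, 1993.

[2] M. P. Bendsøe, J. M. Guedes, R. B. Haber, P. Pedersen, and J. E. Taylor. An analytical model to predict optimal material properties in the context of optimal structural design. *J. Appl. Mech.*, 61:930–937, 1994.

[3] K. Bołbotowski and T. Lewiński. Setting the Free Material Design problem through the methods of optimal mass distribution. arXiv:2004.11084, 2020.

[4] G. Bouchitté and G. Buttazzo. Characterization of optimal shapes and masses through Monge–Kantorovich equation. *J. Eur. Math. Soc.*, 3:139–168, 2001.

[5] G. Bouchitté and I. Fragalà. Optimality conditions for mass design problems and applications to thin plates. *Arch. Ration. Mech. Anal.*, 184:257–284, 2007.

[6] L.-B. Chen and P.-F. Yao. Rigidity of strain tensors for surfaces with mixed type and applications to shell theory. arXiv:2606.15814, 2026.

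[7] P. G. Ciarlet. *Mathematical Elasticity. Volume III: Theory of Shells*. North-Holland, Amsterdam, 2000.

[8] S. Gaile. Free material optimization for plates and shells: the single load case. PLATO-N Public Report PU-R-4-2008, 2008.

[9] Y. Grabovsky and D. Harutyunyan. Korn inequalities for shells with zero Gaussian curvature. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 35:267–282, 2018.

[10] D. Harutyunyan. Gaussian curvature as an identifier of shell rigidity. *Arch. Ration. Mech. Anal.*, 226:743–766, 2017.

[11] A. N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *Amer. Math. Soc. Transl. Ser. 1*, 2:233–243, 1962. Russian original 1939.

[12] É. Sanchez-Palencia, O. Millet, and F. Béchet. *Singular Problems in Shell Theory: Computing and Asymptotics*. Springer, Berlin, 2010.

[13] A. G. Weldeyesus and M. Stolpe. Free material optimization for laminated plates and shells. *Struct. Multidiscip. Optim.*, 53:1335–1347, 2016.
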